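# Robust Matrix Factorization with Nonconvex Loss: A Dichotomy for Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust matrix factorization with a nonconvex loss is usually solved by methods that only reach a critical point. Whether a global solution can be found depends on which entries are observed. In this paper, we determine that dependence. We attach to every observation pattern an *isolation width*: the largest treewidth of a sparse set of entries that low-rank matrices can single out from the other observed entries. When this width is small, a deterministic algorithm finds a $(1+\epsilon)$-approximate global minimizer, at the prescribed rank and for arbitrary data. Conversely, every pattern of large width encodes satisfiability with a polynomial gap, once quadratic priors on the factors are allowed. Under the non-uniform exponential time hypothesis, this classifies all families of patterns. For matrices with $N$ rows and columns in total, rank $N^{o(1)}$ and $N^{o(1)}$-bit data, either there is an approximation scheme with running time $\exp(N^{o(1)})$, or every polynomial approximation ratio needs time $\exp(N^{\Omega(1)})$.

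## 1 Introduction

Matrix factorization fits a product of two thin factors to a partially observed matrix. It is widely used in computer vision and recommender systems. As the data often contain outliers, robust matrix factorization (RMF) replaces the square loss by the $\ell_1$-loss [12]. Yao and Kwok [24] went further and used concave losses, such as the Geman, Laplace and log-sum functions. They gave a majorization-minimization (MM) algorithm whose limit points are critical.

However, a critical point can be far from optimal. Moreover, the experiments in [24] use very different observation patterns: random samples, movie ratings and feature tracks. The pattern matters. Approximation schemes are known for some losses when all entries are observed [1, 3], while completion from general patterns is hard even at constant rank [9]. Musco, Musco and Woodruff [17] asked whether some natural measure of the pattern characterizes the difficulty of masked low-rank approximation.

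In this paper, we answer this question for relative error at the prescribed rank.

- We define the isolation width of a pattern, and give a global approximation scheme whose running time is controlled by this width (Theorem 3.5). It needs no incoherence, no noise model and no decomposition of the pattern.
- We prove a converse for each individual pattern (Theorem 4.1). Together, the two results give a dichotomy for arbitrary families of patterns (Corollary 4.2). The boundary does not depend on the loss.
- At fixed rank, the scheme takes quasi-polynomial time on all patterns of bounded mim-width, and also on some patterns of polynomially large mim-width (Proposition 4.3).

The main step is a separator theorem. MM decouples the two factors by an upper bound on their interaction. We show that a small width yields a short list of balanced cuts, each with a product-form upper bound on the interaction across it, such that every solution is served well by one of them. The proof uses an equilibrium between a flow and a system of prices. The results concern worst-case complexity, and the algorithm is not meant as a practical solver.

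**Notation.** The data matrix is $M\in\mathbb R^{m\times n}$, and $N=m+n$. The pattern $W\in\{0,1\}^{m\times n}$ is identified with the bipartite graph whose vertices are the rows and columns, and whose edges are the observed entries. Treewidth is denoted $\mathrm{tw}$. The rows of $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are $u_i$ and $v_j$. For a function $f$ and a finite set $A$, $f(A)=\sum_{a\in A}f(a)$. We write $\phi(t)$ for $\phi(|t|)$. Hidden constants may depend on $\phi$.

## 2 Related Work

### 2.1 Robust Matrix Factorization

The MM solvers in [12, 24] minimize a convex surrogate around the current iterate. They guarantee descent, but give no approximation ratio.

For complete data, Ban et al. [3] gave an approximation scheme for the $\ell_p$-loss with $0<p<2$. Anderson, Bakshi and Hopkins [1] treated even $p>2$. For general losses, the algorithms in [21, 22] increase the rank, and their ratios grow with it.

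With missing entries, relative error at the prescribed rank is known when $W$ has low rank [3, 19], and when only the diagonal is missing [17]. Other results for structured patterns increase the rank or allow additive error [17, 23]. Hardness proofs, such as those in [9, 17], construct particular patterns. Our result applies to every pattern, though it does not improve the running times of the specialized schemes.

### 2.2 Width Parameters

Grohe [7] and Marx [13, 14] classified constraint satisfaction problems by the structure of the constraint graph. For arbitrary binary constraints, the answer is treewidth. This fails here, since the complete pattern has maximal treewidth. Mim-width [4] is suited to dense graphs, but we will see that it is not the boundary either.

Several ideas below are borrowed. Letting the decomposition depend on the solution follows [14]. Flow-cut duality for separators goes back to [11]. Sampling a flow to obtain a sparse graph of large treewidth appears in work on independent sets [6], which is the closest precedent for our separator theorem. Describing a large set that avoids an independent set by a few vertices is the container method [10]. Summarizing a partial solution by a sample follows [2].

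## 3 Proposed Algorithm

### 3.1 The Problem and the Isolation Width

We consider
$$
\min_{U,V}H(U,V)\equiv\sum_{i,j}W_{ij}\,\phi\big(M_{ij}-\langle u_i,v_j\rangle\big)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)+\sum_iq_i(u_i)+\sum_jq_j(v_j).\tag{1}
$$
Each vertex has a *prior* $q$, which is a nonnegative quadratic polynomial. Setting all priors to zero gives the problem in [24]. The minimum is denoted OPT.

**Assumption 1.** $\phi$ is nondecreasing on $[0,\infty)$, and $\phi(0)=0<\phi(1)$. For some integer $p\ge1$, we have $\phi(ct)\le c^p\phi(t)$ for all $c\ge1$, and $\phi(t)=O(t^{1/p})$ as $t\to0$.

Every concave increasing loss with $\phi(0)=0$ and finite slope at zero satisfies this with $p=1$. The square, Huber and Tukey losses, and all positive powers of $|t|$, also satisfy Assumption 1.

**Assumption 2.** $\lambda>0$, and all input numbers are rationals whose numerators and denominators are at most $B$ in absolute value.

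Arithmetic operations, comparisons and evaluations of $\phi$ have unit cost. For a target accuracy $\epsilon\in(0,1)$, put
$$\ell=\lceil r\log_2(rNB/\epsilon)\rceil .$$

**Definition 3.1.** A matching $F\subseteq W$ is *$k$-isolated* if there is a matrix $X$, indexed by the rows and columns that $F$ meets, such that

1. $X$ has rank at most $k$, and all its entries are at most $2^k$ in absolute value;
2. $|X_{ij}|\ge1$ on $F$, and $|X_{ij}|\le1/N$ on every other observed entry.

The *isolation width* $w_k(W)$ is the largest treewidth of a union of at most $k$ matchings that are each $k$-isolated.

The width is nondecreasing in $k$. Every induced matching is 1-isolated, with $X$ the all-ones matrix. In general, isolation is an approximate form of Haemers' minrank condition [8].

### 3.2 Constructing the Surrogate

If $H(0,0)=0$, there is nothing to do. Otherwise, the factors can be restricted to a finite set.

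**Proposition 3.1.** There is an integer $Q=(rNB/\epsilon)^{O(1)}$ such that $1/Q\le\mathrm{OPT}\le H(0,0)\le Q$. Moreover, restricting all $u_i,v_j$ to $G=\{u\in Q^{-1}\mathbb Z^r:\|u\|_\infty\le Q\}$ increases the minimum by a factor of at most $1+\epsilon/3$.

A *label* over vertex $i$ is a pair $a=(i,u)$ with $u\in G$. There are $2^{O(\ell)}$ labels. The unary cost of $a$ is $c(a)=\frac\lambda2\|u\|^2+q_i(u)$. A *labeling* of a vertex set is a set with one label over each of its vertices.

Let the current iterate be $\hat\sigma=(\hat U,\hat V)$, with residual $R=M-\hat U\hat V^\top$. For a row label $a=(i,u)$ and a column label $b=(j,v)$, define
$$
\Delta(a,b)=\langle u,v\rangle-\langle\hat u_i,\hat v_j\rangle,\qquad h(a,b)=W_{ij}\,\phi(\Delta(a,b)).
$$
Note that $\Delta$, as a matrix indexed by labels, has rank at most $2r$.

Let $\eta=2^{-p-4}\epsilon$ and $C_\eta=(4p/\eta)^p$. Let $g(a,b)$ be the number
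$$W_{ij}\big(\phi(R_{ij}-\Delta(a,b))-\phi(R_{ij})\big),$$
clipped to the interval $[-C_\eta h(a,b),\,C_\eta h(a,b)]$. Both $g$ and $h$ are extended symmetrically, and are zero on two row labels or two column labels. For a labeling $\sigma$, $g(\sigma)$ and $h(\sigma)$ are the sums over its unordered pairs. The surrogate is
$$
\tilde H(\sigma)=c(\sigma)+g(\sigma)+(1+\eta)\sum_{i,j}W_{ij}\phi(R_{ij}).
$$

**Proposition 3.2.** For every labeling $\sigma$ of all vertices,
$$H(\sigma)\le\tilde H(\sigma)\le H(\sigma)+2\eta H(\hat\sigma),\qquad h(\sigma)\le2^p\big(H(\sigma)+H(\hat\sigma)\big).$$

### 3.3 Optimizing the Surrogate via Adaptive Separators

Fix an integer $\beta$ with $1\le\beta\le\lceil\log_2N\rceil$, and put
$$
\rho=\lceil N^{1/\beta}\rceil,\qquad k=\binom{2r+p\beta^2}{2r}+C\rho\ell^4,\tag{2}
$$
where $C$ is a sufficiently large constant. We assume that an integer $w\ge\max(1,w_k(W))$ is given.

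#### 3.3.1 Splitting the Problem

Let $S$ be a nonempty vertex set and $\Lambda>0$. A *split* is a partition $S=A\cup Z\cup A'$ with $|A|,|A'|\le\frac23|S|$, together with a positive function $\pi$ on labels, such that
$$
h(a,b)\le\Lambda\,\pi(a)\pi(b)\quad\text{for all labels $a$ over $A$ and $b$ over $A'$.}\tag{3}
$$
The following is the main technical result.

**Theorem 3.3.** Suppose $|\log\Lambda|=O(\ell)$. For some $T=(w\rho\ell)^{O(1)}$, one can compute in time $\exp(T)$ a list of splits of $S$, each with $|Z|\le T$ and $|\log\pi|=O(\ell)$, with the following property. For every labeling $\sigma$ of $S$ with $h(\sigma)\le\Lambda$, some split in the list has $\pi(\sigma)\le T$.

#### 3.3.2 Merging Partial Solutions

By (3), each side of a split affects the other only through averages of bounded functions. Such averages can be summarized by a small sample.

A *test family with weight $\pi$* is a set of functions $\psi$ on labels that contains $\pi$ and satisfies $|\psi|\le\pi$. Given a collection $\mathcal T$ of test families, a labeling $\sigma'$ is *$\delta$-close* to $\sigma$ if
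$$|\psi(\sigma')-\psi(\sigma)|\le\delta\,\pi(\sigma)$$
for every family in $\mathcal T$, with weight $\pi$, and every $\psi$ in it. A split gives the following test family on the labels over $A$, and symmetrically on those over $A'$:
$$
\{\pi\}\cup\Big\{a\mapsto\frac{g(a,b)}{C_\eta\Lambda\,\pi(b)}\;:\;b\text{ over }A'\Big\}.\tag{4}
$$
Put $\tau=1/(NQ)$, $L=\lfloor\log_{3/2}N\rfloor+1$ and $\delta=\eta/(12C_\eta T^2L^2)$.

**Algorithm 1.** $\mathrm{Table}(S,c,\mathcal T)$.

1. If $S=\emptyset$, return the empty labeling.
2. For every power of two $\Lambda\in[\tau,2(N^2\max h+\tau)]$, every split in the list of Theorem 3.3, and every labeling $\sigma_Z$ of $Z$:
   - call Table on $A$ and on $A'$, with unary costs $c(a)+\sum_{b\in\sigma_Z}g(a,b)$, and with the corresponding family (4) added to $\mathcal T$;
   - record every union of $\sigma_Z$ with one output of each call.
3. Scan the recorded labelings in increasing order of $c(\sigma)+g(\sigma)$. Keep $\sigma$ unless a labeling already kept is $\delta$-close to it with respect to $\mathcal T$.
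4. Return the kept labelings.

**Proposition 3.4.** Run Algorithm 1 on all vertices with $\mathcal T=\emptyset$. It takes time $\exp((w\rho\ell/\epsilon)^{O(1)})$. Its cheapest output $\sigma'$ satisfies $\tilde H(\sigma')\le\tilde H(\sigma)+\eta(h(\sigma)+N\tau)$ for every labeling $\sigma$.

### 3.4 Convergence Analysis

The complete algorithm starts from $\hat\sigma=(0,0)$. In each of $O(\ell)$ rounds, it constructs the surrogate and replaces $\hat\sigma$ by the cheapest output of Algorithm 1.

**Theorem 3.5.** Let $\rho,k$ be as in (2), and $w\ge\max(1,w_k(W))$. The algorithm returns factors of width $r$ with $H(U,V)\le(1+\epsilon)\mathrm{OPT}$, in time
$$\exp\big((w\rho\ell/\epsilon)^{O(1)}\big).$$

**Remark 3.1.** For fixed $r$, take $\beta=\lceil\log_2N\rceil$, so that $\rho=2$ and $k=\ell^{O(r)}$. If $w_k(W)\le(k\log N)^{O(1)}$ for all $k$, the running time is quasi-polynomial in $NB$ for every fixed $\epsilon$. For growing $r$, a large constant $\beta$ is the better choice.

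## 4 Classification of Observation Patterns

### 4.1 A Lower Bound for Every Pattern

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Fix $\phi$ and $a\ge1$. For every pattern $W$ with $N$ sufficiently large, and every $2\le k\le N$, there are a number $\vartheta>0$ and a map from 3-CNF formulas of length at most $c_0\,w_k(W)^{c_0}$ to instances of (1) with pattern $W$, such that:

1. $r\le k^{O(1)}$ and $\log B\le(k\log N)^{O(1)}$, with exponents depending on $a$ and $\phi$;
2. $\mathrm{OPT}\le\vartheta$ for satisfiable formulas, and $\mathrm{OPT}>N^a\vartheta$ for the others;
3. the map is computable in polynomial time from $N^{O(1)}$ bits of advice that do not depend on the formula.

The same holds with all priors zero, if $W$ is enlarged to a pattern $W^+$ with $O(rN)$ vertices. This pattern satisfies $w_{k'}(W^+)\le w_{k'}(W)+2r+1$ for all $k'$.

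### 4.2 The Dichotomy

A family of patterns is *thin* if, for every $\gamma>0$, there is $\gamma'>0$ such that $w_{\lfloor N^{\gamma'}\rfloor}(W)\le N^\gamma$ for all but finitely many of its members. No closure property of the family is required.

We use a weak form of the non-uniform exponential time hypothesis (ETH): for some $c>0$ and all large $s$, deciding 3-CNF formulas of length at most $s$ needs circuits of size $2^{s^c}$. To compare running times with circuits, we assume here that $\phi$ maps rationals to rationals in polynomial time. The $\ell_1$, square, Huber, Geman, MCP and SCAD losses are examples.

**Corollary 4.2.** Let $\mathcal C$ be any family of patterns.

1. Suppose $\mathcal C$ is thin. For every $\gamma>0$, there is $\gamma'>0$ such that (1) can be $(1+\epsilon)$-approximated on $\mathcal C$ in time $\exp(O(N^\gamma))$, whenever $r,\log B,1/\epsilon\le N^{\gamma'}$.
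2. Suppose $\mathcal C$ is not thin, and non-uniform ETH holds. There is $\gamma>0$ such that, for all $a\ge1$ and $\gamma'>0$, no algorithm with running time $\exp(O(N^\gamma))$ achieves ratio $N^a$ on all instances over $\mathcal C$ with $r,\log B\le N^{\gamma'}$.

In this sense, nonconvex losses are tractable on exactly the same families of patterns as the square loss.

### 4.3 Examples

A graph has *mim-width* at most $q$ if its vertices can be placed at the leaves of a subcubic tree so that, for each tree edge, the bipartite graph across the corresponding cut has no induced matching with more than $q$ edges.

**Proposition 4.3.**

1. If each column has at most $D$ observed entries and $k\ge6D$, then $\Omega(\mathrm{tw}(W)^{c})\le w_k(W)\le\mathrm{tw}(W)$, for an absolute constant $c>0$.
2. $w_k(W)\le k^2\,\mathrm{rank}(W)$.
3. If $W$ has mim-width at most $q$, then $w_k(W)\le(k\log N)^{O_q(1)}$.
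4. There are arbitrarily large patterns of mim-width $\Omega(N^{1/4})$ with $w_k(W)=O(k^4)$ for all $k$.

Thus, for sparse patterns the criterion is treewidth. Part 3 includes monotone missing data, unbroken feature tracks [4], and any pattern with a bounded number of missing entries per column. In part 4, every balanced cut is crossed by a large induced matching, and yet Remark 3.1 applies.

## 5 Conclusion

In this paper, we showed that one parameter of the observation pattern governs the global approximability of robust matrix factorization, for convex and nonconvex losses alike. The dichotomy concerns ranks up to a small power of $N$. At constant rank the two bounds do not meet, because the algorithm uses $w_k$ for polylogarithmic $k$, while the reduction needs rank $k^{O(1)}$. Closing this gap, and estimating the width efficiently, remain open.

## Appendix A: Proofs

### A.1 Preliminaries

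Assumption 1 gives $\phi(t)\ge t^p\phi(1)$ for $0\le t\le1$, and $\phi(s+t)\le2^p(\phi(s)+\phi(t))$.

**Lemma A.1.** For $0<\eta\le1$ and real $R,\Delta$,
$$|\phi(R-\Delta)-\phi(R)|\le\eta\,\phi(R)+C_\eta\,\phi(\Delta).$$

*Proof.* Let $\eta'=\eta/(2p)$. If $|\Delta|\le\eta'|R|$, then $\phi(R-\Delta)$ lies between $(1-\eta')^p\phi(R)$ and $(1+\eta')^p\phi(R)$. Otherwise, both $|R|$ and $|R-\Delta|$ are at most $2|\Delta|/\eta'$, and so both losses are at most $C_\eta\phi(\Delta)$. ∎

**Lemma A.2** (from [15, Lemma 3.1]). Every metric space with at most $N$ points has a random partition into sets of diameter at most $1/2$ such that, for every point and every $t>0$, the closed ball of radius $t$ around it meets more than one part with probability at most $32\,t\ln N$.

**Lemma A.3** [5, 20]. For an absolute $c>0$, every graph of treewidth $w$ has a grid minor of side $\Omega(w^c)$. Every planar graph with $s$ vertices is a minor of a grid of side $O(s)$.

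The second minor can be constructed in polynomial time. Recall also that a minor of maximum degree three is contained as a subdivision.

### A.2 Propositions 3.1 and 3.2

Write $b=rNB/\epsilon$. Clearly $H(0,0)\le b^{O(1)}$. As $\lambda\ge1/B$, a minimizer exists and has entries at most $b^{O(1)}$ in absolute value.

Since $H(0,0)>0$, some observed $|M_{ij}|$ or some $q_i(0)$ is at least $1/B$. The corresponding term of $H$ remains at least $b^{-O(1)}$ on a ball of radius $b^{-O(1)}$ around the origin. Outside this ball, the $\lambda$-term is at least $b^{-O(1)}$. Hence $\mathrm{OPT}\ge b^{-O(1)}$.

Round a minimizer to $G$. Each inner product and each unary cost changes by at most $b^{O(1)}/Q$. Apply Lemma A.1 with $\epsilon/6$ in place of $\eta$, and use $\phi(t)=O(t^{1/p})$. The objective grows by at most $(\epsilon/6)\mathrm{OPT}+b^{O(1)}Q^{-1/p}$. Taking $Q$ to be a large power of $b$ proves Proposition 3.1.

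By Lemma A.1, clipping changes the term of entry $(i,j)$ by at most $\eta W_{ij}\phi(R_{ij})$. This gives the first claim of Proposition 3.2. The second follows from $\Delta=R-(R-\Delta)$. ∎

### A.3 Theorem 3.3

Dividing $h$ by $\Lambda$, we may assume $\Lambda=1$. Let $d=C_1(w+1)\ell$ for a large integer constant $C_1$, and let $D=d^2$. If $|S|\le D$, the single split with $Z=S$ and $\pi\equiv1$ suffices. Assume from now on that $|S|>D$.

**Step 1: The list.** Choose an integer $J=O(\ell)$ with $2^J\ge\max(N,\max h)$. A *port* is a pair $z=(a,s)$, where $a$ is a label over $S$ and $s$ is an integer in $[-J,2J]$. Its *owner* $o(z)$ is the vertex of $a$. There are $2^{O(\ell)}$ ports.

Two ports $(a,s)$ and $(b,s')$ with $h(a,b)>0$ form a *link*. Its *weakness* is
$$
\omega=\max\Big\{\omega_0,\ \big(2^{s+s'}/h(a,b)\big)^\beta\Big\},\qquad\omega_0=N^{-2}.
$$
A *scale* is a power of two $\xi\in[\omega_0,4\rho]$. There are $O(\log N)$ scales. Let $\Gamma_\xi(z)$ be the set of ports joined to $z$ by a link of weakness at most $\xi$.

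Let $\theta=C_2\ell$ and $T_0=C_3\rho D\ell^4$, for large constants $C_2,C_3$. Given multisets of ports $Y_\xi$, one for each scale and of total size at most $T_0$, define
$$
K=\{z:\ |\Gamma_\xi(z)\cap Y_\xi|\ge3\theta\text{ for some }\xi\},\tag{5}
$$
counting with multiplicity. Let $\mathcal K$ be the collection of all such sets. Then $\ln|\mathcal K|=O(T_0\ell)$.

For $K\in\mathcal K$, let $s(a)\le2J+1$ be the least integer $s\ge-J$ with $(a,s)\notin K$, and put $\pi(a)=\rho\,2^{s(a)}$.

For every $K\in\mathcal K$ and every $Z\subseteq S$ with $|Z|\le T_0$, join two vertices of $S\setminus Z$ if some labels over them violate $h(a,b)\le\pi(a)\pi(b)$. If all components of this graph have at most $|S|/2$ vertices, group them into two sets of size at most $\frac23|S|$, and add the resulting split to the list.

It remains to find a good split for a given labeling $\sigma$ with $h(\sigma)\le1$. The remaining steps are used only in the analysis.

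**Step 2: An independent set of ports.** For a set $K$ of ports, let $\mathrm{mass}(K)$ be the sum of $2^s$ over all $(a,s)\in K$ with $a\in\sigma$. Put $Q_0=4\rho(3J+1)$. Form $I$ by including each port $(a,s)$ with $a\in\sigma$ independently, with probability $\min(1,2^s/Q_0)$.

A link of weakness at most $4\rho$ has $2^{s+s'}\le4\rho\,h(a,b)$. So the expected number of such links inside $I$ is at most $4\rho(3J+1)^2/Q_0^2\le1/4$. A fixed $K$ is disjoint from $I$ with probability at most $\exp(-\mathrm{mass}(K)/Q_0)$. Hence we can fix $I$ such that:

- (I1) $\Gamma_\xi(z)\cap I=\emptyset$ for all $z\in I$ and all $\xi$;
- (I2) every $K\in\mathcal K$ disjoint from $I$ has $\mathrm{mass}(K)\le Q_0\ln(4|\mathcal K|)$.

Each vertex owns at most $3J+1$ ports of $I$.

**Step 3: An equilibrium.** A *route* is a simple path in $W$, inside $S$ and with at least one edge, together with a choice of one link over each edge. A *flow* $f$ gives nonnegative weights $f_P$ to routes, with total weight at most $D/|S|^2$ for each ordered pair of endpoints. Let $f(e)$ and $f(i)$ be the total weights of the routes that use link $e$ and that visit vertex $i$.

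Given *prices* $x_z\in[0,4\rho]$ on ports, a link $e=\{z,z'\}$ has length
$$\mathrm{len}(e)=\max\{x_z,x_{z'},\omega(e)\}.$$
Lengths add along routes, and define a distance $\mathrm{dist}$ on $S$, possibly infinite. A flow is *optimal* for $x$ if it maximizes $\sum_Pf_P(1-\mathrm{len}(P))$. Such a flow uses only shortest routes of length at most 1. It gives the full weight $D/|S|^2$ to every pair of distinct vertices at distance less than 1.

Write $[t]=\min(1,\max(0,t))$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[\frac1{4\rho},\frac12]$, and equal to 0 outside $(\frac1{8\rho},1)$. Given $f$ and $x$, define
$$
\mu_\xi(z)=\sum_{e\ni z}f(e)\,\chi\big(\mathrm{len}(e)/\xi\big),\qquad
\nu_\xi(z)=5\cdot\mathbf 1_{z\in I}\,\big[\mu_\xi(\Gamma_\xi(z))-1\big],
$$
$$
\kappa_\xi=\mu_\xi+\nu_\xi,\qquad y_i=2\,[f(i)-1].
$$
We require
$$
x_z=\max\Big\{y_{o(z)},\ \max_\xi\ \xi\,\big[\kappa_\xi(\Gamma_\xi(z))-4\big]\Big\}.\tag{6}
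$$
The right-hand side is continuous in $(f,x)$ and lies in $[0,4\rho]$. The optimal flows form a nonempty convex set, and the map from $x$ to this set has closed graph. By Kakutani's fixed-point theorem, there is a pair $(f,x)$ that satisfies (6) with $f$ optimal for $x$. Fix such a pair. It has the following properties.

(E1) *$f(i)<2$ for every vertex $i$.* Otherwise, all links at $i$ have length at least 2, and so $f(i)=0$.

(E2) *If $\mu_\xi(z)>0$, then $x_z<\xi$. If $x_z<\xi$, then $\kappa_\xi(\Gamma_\xi(z))<5$.* These follow from the definition of $\chi$ and from (6).

(E3) *If $z\in I$, then $\kappa_\xi(\Gamma_\xi(z))<2$ for all $\xi$, and hence $x_z=y_{o(z)}$.* By (I1), $\kappa_\xi=\mu_\xi$ on $\Gamma_\xi(z)$. Suppose $\mu_\xi(\Gamma_\xi(z))\ge2$. Then $\nu_\xi(z)=5$, and so every $z'\in\Gamma_\xi(z)$ has $\kappa_\xi(\Gamma_\xi(z'))\ge5$. By (E2), $\mu_\xi(z')=0$ for all these $z'$, a contradiction.

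(E4) *$\sum_iy_i\le2D$, and $\sum_z\kappa_\xi(z)(2\xi+x_z)=O(\rho D\ell)$ for each $\xi$.* We have $\sum_ef(e)\mathrm{len}(e)\le D$. If $y_i>0$, then $f(i)>1$, and every link at $i$ has length at least $y_i$. Thus $\sum_iy_i\le\sum_iy_if(i)\le2D$.

Only links longer than $\xi/(8\rho)$ contribute to $\mu_\xi$, and so $\xi\sum_z\mu_\xi(z)\le16\rho D$. As $\nu_\xi(z)>0$ implies $\mu_\xi(\Gamma_\xi(z))>1$, (E2) gives
$$
\sum_z\nu_\xi(z)\le\sum_z\nu_\xi(z)\mu_\xi(\Gamma_\xi(z))=\sum_{z'}\mu_\xi(z')\nu_\xi(\Gamma_\xi(z'))\le5\sum_{z'}\mu_\xi(z').
$$
Finally, $x_z<\xi$ on the support of $\mu_\xi$, while $\sum_z\nu_\xi(z)x_z\le5(3J+1)\sum_iy_i$ by (E3). This proves (E4).

**Step 4: No set $S_0$ with $|S_0|>|S|/2$ has diameter at most $1/2$.** Suppose that such a set exists. We will contradict $w_k(W)\le w$.

Map the nodes of the $d\times d$ grid independently and uniformly to $S_0$. For each grid edge, independently choose a route between the images of its ends, with probability proportional to $f_P$. If the images coincide, use that single vertex. A given route $P$ is chosen for a given grid edge with probability at most $4f_P/D$. There are at most $2D$ grid edges.

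Say that a link has *scale $\xi$* if its length is in $(\frac\xi{4\rho},\frac\xi{2\rho}]$. Every link used by $f$ has a unique scale $\xi$, and $\chi(\mathrm{len}(e)/\xi)=1$ for it. Consider two kinds of counts.

- For a vertex $i$, count the chosen routes that visit $i$. By (E1), the mean is at most $8f(i)+8D/|S|^2\le24$.
- For a port $z$ and a scale $\xi>x_z$, count the chosen routes that contain a link of scale $\xi$ with a port in $\Gamma_\xi(z)$. By (E2), the mean is at most $8\mu_\xi(\Gamma_\xi(z))\le40$.

The grid is a union of four matchings, and the routes chosen for one matching are independent. By the Chernoff bound and a union bound, there is an outcome in which all these counts are at most $C_0\ell$. Here $C_0$ does not depend on $C_1$. Fix this outcome, and let $F\subseteq W$ be the union of the chosen paths.

*$F$ has large treewidth.* Take an optimal tree decomposition of $F$. In each bag, replace every vertex $i$ by the ends of all grid edges whose routes visit $i$. The routes at one grid node have a connected union, and so this gives a tree decomposition of the grid. The grid has treewidth $d$. Hence $d\le2C_0\ell(\mathrm{tw}(F)+1)$, and $\mathrm{tw}(F)>w$ if $C_1>2C_0$.

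*$F$ is a union of few matchings.* Group the chosen links by their scale $\xi$ and by the exponents $s,s'$ of their row and column ports. There are $O(\ell^3)$ groups. Two links in a group *clash* if they share a vertex, or if a port of one lies in $\Gamma_\xi(z)$ for a port $z$ of the other.

Let $z$ be a port of a chosen link of scale $\xi$, so that $x_z<\xi$. If another link of scale $\xi$ has a port $z'\in\Gamma_\xi(z)$, then the link $\{z,z'\}$ has length at most $\xi$. Both ends of that other link are therefore within distance $2\xi$ of $o(z)$. On a shortest route, all such links lie in a stretch of length at most $4\xi$, and so there are at most $16\rho$ of them.

Together with the two counts, this shows that each link clashes with $O(\rho\ell)$ others. Greedy coloring divides the chosen links into $O(\rho\ell^4)\le k$ classes, each inside one group and free of clashes. Each class lies over a matching of $W$.

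*Each matching is $k$-isolated.* Let $(a_1,b_1),(a_2,b_2),\dots$ be the label pairs of one class. Its links have weakness at most $\xi/(2\rho)$, and they do not clash. Hence
$$
h(a_\alpha,b_\alpha)\ge2^{s+s'}(2\rho/\xi)^{1/\beta},\qquad h(a_\alpha,b_{\alpha'})<2^{s+s'}\xi^{-1/\beta}\quad(\alpha\ne\alpha').
$$
Let $\Delta_0=\min_\alpha|\Delta(a_\alpha,b_\alpha)|$. This is a nonzero multiple of $Q^{-2}$. On every observed off-diagonal entry, $\phi(\Delta_0)>N^{1/\beta^2}\phi(\Delta(a_\alpha,b_{\alpha'}))$. By Assumption 1,
$$|\Delta(a_\alpha,b_{\alpha'})|\le N^{-1/t}\Delta_0,\qquad t=p\beta^2.$$
Put $X_{\alpha\alpha'}=(\Delta(a_\alpha,b_{\alpha'})/\Delta_0)^t$. This satisfies condition 2 of Definition 3.1. As $X$ is the entrywise $t$th power of a matrix of rank at most $2r$, its rank is at most $\binom{2r+t}{2r}\le k$. Its entries are at most $2^{O(\ell t)}\le2^k$ in absolute value.

Thus $w_k(W)\ge\mathrm{tw}(F)>w$, a contradiction.

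**Step 5: The cut.** Apply Lemma A.2 to $\min(\mathrm{dist},1)$. By Step 4, every part has at most $|S|/2$ vertices. Call a vertex *$t$-exposed* if the ball of radius $t$ around it meets more than one part.

Let $Z$ be the set of vertices $i$ that are $y_i$-exposed. Let $\kappa'_\xi(z)=\kappa_\xi(z)$ if $o(z)$ is $(2\xi+x_z)$-exposed, and let $\kappa'_\xi(z)=0$ otherwise. Some vertex is $\omega_0$-exposed with probability at most $32\ln N/N\le1/4$, as $N>D$ is large. By (E4) and Markov's inequality, we can fix a partition in which no vertex is $\omega_0$-exposed and
$$|Z|+\sum_{\xi,z}\kappa'_\xi(z)=O(\rho D\ell^3).$$

Form $Y_\xi$ by taking each port $z$ with an independent Poisson multiplicity of mean $\theta\kappa'_\xi(z)$. Apply Poisson tail bounds, (E3), and a union bound over ports and scales. There is an outcome of total size at most $T_0$ for which the set $K$ in (5) is disjoint from $I$, and contains every $z$ that has $\kappa'_\xi(\Gamma_\xi(z))\ge4$ for some $\xi$.

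*Claim: a link $\{z,z'\}$ of weakness $\omega_0$, whose owners are outside $Z$ and in different parts, has a port in $K$.*

Assume $x_z\ge x_{z'}$. We have $\omega_0<\mathrm{dist}(o(z),o(z'))\le\max(x_z,\omega_0)$. So $x_z>0$, and $o(z)$ is $x_z$-exposed. Since $o(z)\notin Z$, we have $x_z\ne y_{o(z)}$. By (6), there is a scale $\xi\ge x_z$ with $\kappa_\xi(\Gamma_\xi(z))>4$.

For any $z''\in\Gamma_\xi(z)$, the link $\{z,z''\}$ has length at most $\max(\xi,x_{z''})$. Hence both $o(z)$ and $o(z')$ are within distance $2\xi+x_{z''}$ of $o(z'')$. This shows that $\kappa'_\xi=\kappa_\xi$ on $\Gamma_\xi(z)$, and so $z\in K$. The claim is proved.

Now take $\pi$ from Step 1 for this $K$. Let $a,b$ be labels with $h(a,b)>0$, over vertices outside $Z$ and in different parts. If $s(a)$ or $s(b)$ equals $2J+1$, then $\pi(a)\pi(b)\ge2^J\ge h(a,b)$. Otherwise, $(a,s(a))$ and $(b,s(b))$ are ports outside $K$. By the claim, their link has weakness above $\omega_0$, and so
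$$h(a,b)<N^{2/\beta}\,2^{s(a)+s(b)}\le\pi(a)\pi(b).$$
Each component in Step 1 thus lies within one part, and $(K,Z)$ contributes a split to the list. Finally, either $s(a)=-J$ or $(a,s(a)-1)\in K$. By (I2),
$$
\pi(\sigma)\le\rho\big(N2^{-J}+2\,\mathrm{mass}(K)\big)\le\rho\big(1+2Q_0\ln(4|\mathcal K|)\big)=(w\rho\ell)^{O(1)}.\qquad∎
$$

### A.4 Proposition 3.4

*Accuracy.* For $t\le L$, let $\delta_t=(1+\delta)^t-1\le2L\delta\le1$. We show the following by induction on $t$. If $|S|<(3/2)^t$, then for every labeling $\sigma$ of $S$, the call $\mathrm{Table}(S,c,\mathcal T)$ returns a labeling $\sigma'$ that is $\delta_t$-close to $\sigma$ and satisfies
$$
c(\sigma')+g(\sigma')\le c(\sigma)+g(\sigma)+\frac{t\eta}L\big(h(\sigma)+|S|\tau\big).\tag{7}
$$

This is trivial for empty $S$. Otherwise, take the power of two $\Lambda$ with $h(\sigma)+\tau\le\Lambda<2(h(\sigma)+\tau)$, a split with $\pi(\sigma)\le T$, and the restriction $\sigma_Z$ of $\sigma$. Let $\sigma'_A$ and $\sigma'_{A'}$ be given by induction for the restrictions $\sigma_A$ and $\sigma_{A'}$.

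The union $\sigma''=\sigma'_A\cup\sigma_Z\cup\sigma'_{A'}$ is recorded. It is $\delta_{t-1}$-close to $\sigma$, since tests and weights are additive. The induction hypothesis controls all cost terms that can change, except those between $A$ and $A'$. For these, we change one side at a time and use the families (4). As $\pi(\sigma'_{A'})\le2T$, the change is at most
$$
C_\eta\Lambda\,\delta_{t-1}\big(\pi(\sigma_A)\pi(\sigma'_{A'})+\pi(\sigma_A)\pi(\sigma_{A'})\big)\le3C_\eta\Lambda T^2\delta_{t-1}\le\frac\eta L\big(h(\sigma)+\tau\big).
$$
Since $h(\sigma_A)+h(\sigma_{A'})\le h(\sigma)$, the labeling $\sigma''$ satisfies (7). Some kept labeling is no more expensive and is $\delta$-close to $\sigma''$. It is $\delta_t$-close to $\sigma$, because $\pi(\sigma'')\le(1+\delta_{t-1})\pi(\sigma)$ for every weight in $\mathcal T$. The case $t=L$ gives the stated bound.

*Running time.* Consider a test family with weight $\pi$, which has $2^{O(\ell)}$ tests. Given $\sigma$, sample $O(\ell/\delta^2)$ of its labels with probabilities proportional to $\pi$. By Hoeffding's inequality, there is a sample on which the mean of $\psi/\pi$ is within $\delta/4$ of $\psi(\sigma)/\pi(\sigma)$, for all tests $\psi$.

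The *signature* of $\sigma$ consists of one such sample and the integer $\lfloor\log_{1+\delta/4}\pi(\sigma)\rfloor$, for each of the at most $L$ families. Two labelings with the same signature are $\delta$-close to each other. Hence each call keeps at most $\exp(O(L\ell^2/\delta^2))$ labelings. Each call makes $\exp(O(T\ell))$ recursive calls, and the depth is at most $L$. ∎

### A.5 Theorem 3.5

Let $H^*$ be the minimum over labelings. Note that $N\tau\le H^*\le H(\hat\sigma)$. By Propositions 3.2 and 3.4, one round produces $\sigma'$ with
$$
H(\sigma')\le H^*+(2+2^{p+1}+1)\,\eta\,H(\hat\sigma)\le H^*+\frac\epsilon4H(\hat\sigma).
$$
After $t$ rounds, the objective is at most $H^*/(1-\epsilon/4)+4^{-t}Q$. For $t=O(\ell)$, this is at most $(1+\epsilon/2)H^*\le(1+\epsilon)\mathrm{OPT}$, by Proposition 3.1. ∎

### A.6 Theorem 4.1

Here "poly" means $(k\log N)^{O(1)}$. Let $b$ be a large integer depending on $a$ and $\phi$, and let $t=2b+4$.

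*A planar network.* By [16], 3-SAT reduces in polynomial time to positive planar 1-in-3-SAT. With values $\pm1$, each clause says that three variables sum to $-1$. In the planar incidence graph, replace each variable by a path that has one node per occurrence and ends in a triangle. Declare one edge of each triangle *special*. The resulting network is planar and has maximum degree three.

Each end $i$ of an edge $e=ij$ carries a real number $\alpha_{i,e}$. At a clause node, the three numbers sum to $-1$. At any other node, they are equal. An ordinary edge requires $\alpha_{i,e}-\alpha_{j,e}=0$, and a special edge requires $\alpha_{i,e}\alpha_{j,e}=1$. Edges may be subdivided, with one piece of each special edge remaining special.

A satisfying assignment gives a solution with values $\pm1$. Conversely, suppose that the network has at most $N$ nodes, the node conditions hold, and the edge conditions hold up to $O(N^{-3})$. Then the copies of each variable agree up to $O(N^{-2})$, and the special edge forces them to be $\pm1+o(1)$. Rounding gives a satisfying assignment.

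*Embedding.* Let $F_1,\dots,F_k$ be $k$-isolated matchings whose union has treewidth $w_k(W)$. We may take them to be disjoint. By Lemma A.3, for small enough $c_0$ their union contains a subdivision of the network.

For each $F_s$, scale the rows of its matrix $X$ so that the matching entries equal 1, and take the entrywise $t$th power. Factor this matrix, round the factors, and scale again. This gives rational vectors $z^s_i\in\mathbb R^{k^t}$ with poly bits, for the vertices $i$ of $F_s$. They satisfy $\langle z_i^s,z_j^s\rangle=1$ on $F_s$, and $|\langle z_i^s,z_j^s\rangle|\le2N^{-t}$ on the other observed entries between these vertices. The matchings, these vectors and a grid minor of the union form the advice.

Let $r=2k^{t+1}$, and divide $\mathbb R^r$ into $k$ equal blocks. If vertex $i$ has a network edge $e\in F_s$, block $s$ of its intended factor is $\zeta\otimes z_i^s$, where
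$$
\zeta=\begin{cases}(\alpha_{i,e},1)&\text{if $e$ is ordinary and $i$ is a row},\\(1,-\alpha_{i,e})&\text{if $e$ is ordinary and $i$ is a column},\\(\alpha_{i,e},0)&\text{if $e$ is special}.\end{cases}
$$
All other blocks are zero. Set $M_{ij}=1$ on special edges, and $M_{ij}=0$ elsewhere. On a network edge in $F_s$, block $s$ contributes exactly the left-hand side of the edge condition. Every other contribution to an observed entry has absolute value at most $2N^{-t}|\langle\zeta,\zeta'\rangle|$, and each entry has at most three of them.

As the numbers $\alpha_{i,e}$ range over the solutions of the node condition, the intended factor of $i$ ranges over an affine subspace $\mathcal A_i$, and determines these numbers. For a vertex outside the network, $\mathcal A_i=\{0\}$. Let $\Pi_i$ be the orthogonal projection onto $\mathcal A_i$. Give vertex $i$ the following affine forms:

- the $r$ coordinates of $\Omega\,(u-\Pi_iu)$, for a large $\Omega=2^{\rm poly}$;
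- the at most three forms $N^{-b}\alpha_{i,e}(\Pi_iu)$.

Their linear parts span $\mathbb R^r$. We obtain two properties.

(Y) If the formula is satisfiable, there are factors of norm $2^{\rm poly}$ for which all observed residuals and all forms are at most $N^{-b}$ in absolute value. At most $3N$ forms are nonzero.

(N) If all observed residuals and all forms are at most $2N^{-3}$ in absolute value, then the formula is satisfiable.

Property (Y) holds for the intended factors. For (N), project each factor onto its subspace. Then $|\alpha_{i,e}|\le N^b$. For large $\Omega$, the projection changes each inner product by at most $N^{-3}$. The unwanted blocks contribute $O(N^{2b-t})=O(N^{-4})$. So the edge conditions hold up to $O(N^{-3})$.

*The gap.* Let $q_i$ be the sum of the squares of the forms at $i$, and let $\lambda=2^{-\rm poly}$ be sufficiently small. By (Y), a satisfiable formula gives $\mathrm{OPT}=O(N^{2-b/p})$. By (N), an unsatisfiable one gives $\mathrm{OPT}\ge\min(N^{-3p}\phi(1),N^{-6})$. The ratio exceeds $N^a$ for large $b$.

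*Removing the priors.* Add $r$ anchor rows and $r$ anchor columns, fully observed among themselves, with data $\Omega_0^2I_r$. For each form $\langle u,v\rangle-\gamma$ of a row $i$, add a column. It is observed on the anchor rows with data $\Omega_0v$, and on row $i$ with datum $\gamma$. Treat the forms of columns symmetrically. Padding with zero forms makes this pattern $W^+$ independent of the formula.

In case (Y), use $\Omega_0I_r$ for both sets of anchors, and $v$ for each added vertex. The new residuals are zero or values of the forms. So again $\mathrm{OPT}=O(N^{2-b/p})$ for small $\lambda$.

Conversely, suppose all residuals are at most $N^{-3}$. For large $\Omega_0$, the anchor rows form an invertible matrix. A change of basis in the factors, which preserves residuals, makes this matrix $\Omega_0I_r$. The factor of each added vertex is then within $2^{\rm poly}/\Omega_0$ of its intended $v$. At each original vertex, the vectors $v$ have poly bits and span $\mathbb R^r$. Hence, for large $\Omega_0$, that vertex has a factor of norm at most $2^{\rm poly}$, independently of $\Omega_0$. A sufficiently large $\Omega_0=2^{\rm poly}$ now makes all forms at most $2N^{-3}$, and (N) applies.

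Finally, an isolated matching of $W^+$ restricts to an isolated matching of $W$. After deleting the $2r$ anchors, every added vertex has degree one. This gives $w_{k'}(W^+)\le w_{k'}(W)+2r+1$. ∎

### A.7 Corollary 4.2

Suppose $\mathcal C$ is thin, and let $\gamma_1$ be a sufficiently small multiple of $\gamma$. Choose $\gamma_2\in(0,\gamma_1]$ such that $w_{\lfloor N^{\gamma_2}\rfloor}(W)\le N^{\gamma_1}$ for all large members. Take $\beta=\lceil4/\gamma_2\rceil$, and then take $\gamma'$ sufficiently small in terms of $\gamma_2$, $\beta$ and $p$. For large $N$, (2) gives $k\le N^{\gamma_2}$. Theorem 3.5 with $w=\lceil N^{\gamma_1}\rceil$ proves part 1.

If $\mathcal C$ is not thin, there is $\gamma_1>0$ such that, for every $\gamma_2>0$, infinitely many members have $w_{\lfloor N^{\gamma_2}\rfloor}(W)>N^{\gamma_1}$. Given $a$ and $\gamma'$, take $\gamma_2$ so small that Theorem 4.1 yields $r,\log B\le N^{\gamma'}$. An algorithm as in part 2 would then give circuits of size $\exp(O(N^\gamma))$ for formulas of length $c_0N^{c_0\gamma_1}$, for infinitely many $N$. This contradicts the hypothesis when $\gamma<c\,c_0\gamma_1$. ∎

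### A.8 Proposition 4.3

**Part 1.** The upper bound is clear. By Lemma A.3, $W$ has a subgraph of maximum degree three and treewidth $\Omega(\mathrm{tw}(W)^c)$. Being bipartite, this subgraph is a union of three matchings. In each matching, draw an arc from $e$ to $e'\ne e$ if the column of $e$ is observed in the row of $e'$. All out-degrees are below $D$, and so the underlying graph is $2D$-colorable. Each color class is an induced matching.

**Part 2.** For a $k$-isolated matching, the entrywise product of $X$ with the corresponding submatrix of $W$ is strictly diagonally dominant. Its rank is at most $k\,\mathrm{rank}(W)$, which therefore bounds the size of the matching. Treewidth is at most the number of edges.

**Part 3.** First consider a $k$-isolated matching $(i_1,j_1),\dots,(i_s,j_s)$ in which $(i_\alpha,j_{\alpha'})$ is observed whenever $\alpha<\alpha'$. We show that
$$s=O\big(k(k+\log N)\big).\tag{8}$$
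We may assume $k\le N/2$. Using a row basis of maximum volume, write $X_{\alpha\alpha'}=\langle z_\alpha,y_{\alpha'}\rangle$ in dimension $d\le k$, with $\|z_\alpha\|_\infty\le1$ and $\|y_\alpha\|_\infty\le2^k$.

Let $D_\alpha$ be the largest absolute determinant of $d$ vectors chosen from $z_1,\dots,z_\alpha$ and the coordinate vectors scaled by $2^{-k}/N$. Expand $z_\alpha$ in a basis that attains $D_{\alpha-1}$. Each basis vector has inner product at most $1/N$ in absolute value with $y_\alpha$, whereas $|\langle z_\alpha,y_\alpha\rangle|\ge1$. So some coefficient has absolute value at least $N/k\ge2$, and $D_\alpha\ge2D_{\alpha-1}$. As $D_s/D_0\le(\sqrt k\,2^kN)^k$, (8) follows.

Now consider a cut of the given tree, and a $k$-isolated matching of size $s$ with its rows on one side and its columns on the other.The relevant submatrix of $W$ contains no permutation matrix of order $q+1$. Hence its rows and its columns have VC-dimension at most $q$. Define two graphs on $\{1,\dots,s\}$, joining $\alpha<\alpha'$ in the first if $W_{i_\alpha j_{\alpha'}}=1$, and in the second if $W_{i_{\alpha'}j_\alpha}=1$. Each neighborhood is a fixed Boolean combination of a row, a column and half-lines. So both graphs have VC-dimension $O_q(1)$.

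By [18], every graph with $s$ vertices and bounded VC-dimension has a clique or an independent set of size $s^{\Omega(1)}$. Applying this twice gives $s^{\Omega_q(1)}$ indices on which each graph is complete or empty. If both are empty, these indices form an induced matching, of size at most $q$. Otherwise (8) applies, after reversing the order if necessary. Thus $s\le(k\log N)^{O_q(1)}$.

Consequently, a union of $k$ isolated matchings has $(k\log N)^{O_q(1)}$ edges across every cut of the tree. Put both ends of each of its edges into the bags along the tree path between them. This gives a tree decomposition of the required width.

**Part 4.** Let $K\ge8$ be even. Take the $K^2\times K^2$ grid, and put vertex $(x,y)$ in layer $x+y\bmod K$. Even layers are rows, and odd layers are columns. Observe the grid edges, and all row-column pairs whose layers are not cyclically consecutive. Here $N=K^4$.

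Every subcubic tree has a cut with at least $N/3$ vertices on each side, and such a cut contains $\Omega(K^2)$ grid edges. Of these, $\Omega(K)$ lie between the same two layers, where $W$ has bounded degree. So the mim-width is $\Omega(K)$.

A $k$-isolated matching whose submatrix is fully observed has at most $k$ edges, by diagonal dominance. In any $k$-isolated matching, choose one edge from each row layer that it meets. Each column has missing entries in only two layers, and so at least a fifth of the chosen edges span a fully observed submatrix. Hence the matching meets at most $5k$ row layers, and similarly at most $5k$ column layers. It has at most $k$ edges between any two nonconsecutive layers.

A union of $k$ such matchings thus has at most $25k^4$ edges outside the grid, and meets at most $10k^2$ layers. If $10k^2<K$, each component formed by its grid edges lies within $10k^2$ consecutive antidiagonals, and has treewidth $O(k^2)$. Otherwise, the whole grid has treewidth $K^2\le100k^4$. In both cases, the union has treewidth $O(k^4)$. ∎
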